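# Smooth Transfer in Curriculum Reinforcement Learning via the Mass of New Start States

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum Reinforcement Learning (CRL) trains an agent on a sequence of task distributions and carries its policy from each stage to the next. The main theorem of Huang et al. (2022) concerns tasks that differ only in their start state. It bounds the loss from reusing the previous optimal policy by a constant $m$ times a Wasserstein distance between the two stages. The original argument combines bisimulation estimates, Kantorovich duality and a stopped random walk. We give a proof of a few lines that uses none of these. The old policy loses value only at start states that are new, and every transport plan must pay to reach those states. Under the original hypotheses this gives $m=1$, for every choice of the old optimal policy. The argument also covers stochastic transitions and any reward scale.

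## 1 Introduction

A reinforcement learning agent that starts far from its goal may rarely see a reward. A curriculum helps by placing the agent near the goal at first and moving its start position away in stages. This is useful only if what is learned in one stage remains valuable in the next.

Huang et al. [1] build such curricula with optimal transport, in an algorithm called GRADIENT. Their guarantee [1, Theorem 4.1] is

$$
V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})\le m\,\mathcal W_{d^\star}(\rho_k,\rho_{k+1}). \tag{1}
$$

Here $\rho_k$ is the start distribution of stage $k$, $\pi_k^\star$ is optimal for it, $d^\star$ is a bisimulation distance, and $m$ depends on the problem. Their proof compares values at *different states*. This requires following $\pi_k^\star$ through territory it never saw in training, which they model by a random walk.

We instead compare the old policy with the optimum at the *same state*. This difference is bounded, and it vanishes at every old start state. It therefore suffices to control the probability of a new start, and no trajectory has to be analyzed.

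Our contributions are the following.

1. We prove (1) with $m=1$ from a subset of the hypotheses of [1]. The only background fact used is that a finite discounted MDP has a policy that is optimal from every state.
2. We obtain, by the same argument, a bound for stochastic transitions and arbitrary reward and distance scales.
3. We show by two small examples that the constant in this general bound is asymptotically sharp and that its separation hypothesis cannot be removed.

## 2 Related Work

**Curricula from optimal transport.** The closest work is [1]. Its proof bounds value differences by bisimulation distances through an induction, estimates a hitting time and a hitting probability by martingales, and passes through several cases to build a feasible point of the Kantorovich dual. Klink et al. [2] compare GRADIENT with their method CURROT, and Zhu et al. [3] survey the area. We know of no proof of (1) other than the original.

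**Transfer bounds in reinforcement learning.** The distance $d^\star$ is Castro's on-policy bisimulation pseudometric [4], which bounds differences of values. We do not need that bound. Kakade and Langford [5] handle a change of start distribution through density ratios. Li et al. [6] bound the gap between consecutive stages when the context changes the reward.

**Origins of the two steps.** Both ingredients of our proof are familiar. The optimality of $\pi_k^\star$ on its own training states is already used in [1]. Charging all loss to the mass of unseen states is a standard idea in imitation learning; see Rajaraman et al. [7]. Our transport estimate is a one-sided form of the inequality $d_{\min}\cdot\mathrm{TV}\le\mathcal W_d$ and has the same coupling proof; see Gibbs and Su [8, Theorem 4]. Our contribution is the observation that these two facts give the whole theorem.

## 3 Preliminary

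### 3.1 Contextual Markov Decision Process

A contextual MDP has a state space $\mathcal S$, an action space $\mathcal A$, a context space $\mathcal C$ and a discount factor $\gamma\in(0,1)$. Each episode begins by drawing a context $c$, which determines the initial state distribution, the transitions and the rewards. Policies may be randomized and may depend on $c$. We write

$$
V^\pi(c)=\mathbb E\Big[\sum_{n\ge0}\gamma^n r_n\,\Big|\,c;\pi\Big],\qquad
V^\pi(\rho)=\mathbb E_{c\sim\rho}\,V^\pi(c),\qquad
V^\star(c)=\sup_\pi V^\pi(c),
$$

where $r_n$ is the reward at time $n$.

### 3.2 Optimal Transport

For a cost $d\ge0$ on a finite set, the Wasserstein distance is

$$
\mathcal W_d(\rho,\rho')=\min\ \mathbb E\,d(X,Y),
$$

where the minimum is over all couplings of $X\sim\rho$ and $Y\sim\rho'$.

## 4 Smooth Transfer between Stages

Section 4.1 fixes the setting and Section 4.2 recalls the distance between contexts. Section 4.3 lists the hypotheses of [1] and states the theorem.

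### 4.1 Problem Formulation

We work in the setting of [1, Assumption 4.1 and Appendix A.1].

**Assumption 4.1 (Contexts are start states).** The sets $\mathcal S$ and $\mathcal A$ are finite, and $\mathcal C\subseteq\mathcal S$. An episode with context $c$ starts at the state $c$. The kernel $P(\cdot\mid s,a)$ and the reward $R(s,a)$ do not depend on the context.

A curriculum is a sequence $\rho_0,\dots,\rho_K$ of distributions on $\mathcal C$, leading from a source $\mu$ to a target $\nu$. Let $\pi_k^\star$ be any maximizer of $V^\pi(\rho_k)$. The *new start states* after stage $k$ form the set

$$
N_k=\operatorname{supp}(\rho_{k+1})\setminus\operatorname{supp}(\rho_k).
$$

### 4.2 Contextual Distance

Let $\pi^\star$ be a stationary policy that is optimal for the uniform distribution on $\mathcal C$. Write $R^\star_s$ and $P^\star_s$ for its expected reward and next-state distribution at $s$. The distance in (1) is the pseudometric defined by

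$$
d^\star(s,t)=|R^\star_s-R^\star_t|+\gamma\,\mathcal W_{d^\star}(P^\star_s,P^\star_t). \tag{2}
$$

The distance from a state $t$ to the old start states is

$$
h_k(t)=\min_{s\in\operatorname{supp}(\rho_k)}d^\star(s,t).
$$

### 4.3 Theoretical Analysis

The analysis turns on one question:

> *At which start states can the previous optimal policy lose value, and what does it cost to move mass there?*

Besides Assumption 4.1, Huang et al. impose the following conditions [1, Appendices A.1 and A.2].

- **(N) Normalization.** Rewards lie in $[0,1-\gamma]$.
- **(B) Bounded environment.** Nonzero values of $d^\star$ are at least $1$, and $D_{\max}/2\le\max_t d^\star(s,t)\le D_{\max}$ for every $s$.
- **(D) Deterministic environment.** Transitions are deterministic. At each $t\in N_k$, a fixed fraction $p>0$ of the actions lower $h_k$ by $1$, and the others raise it by $1$.
- **(C) Closeness.** Suppose a trajectory from $t\in N_k$ enters the region visited by $\pi_k^\star$ from $\rho_k$ before it reaches a state farthest from $t$. Then the expected distance from $t$ to the entry point is at most $C_1h_k(t)$.

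We have made two readings explicit. The lower bound in (B) concerns nonzero distances only, since $d^\star(s,s)=0$. In (D), the requirement that a portion of the actions lower the distance is written as $p>0$. Section 5.2 shows that (1) is false if $p=0$ is admitted.

**Theorem 4.1.** *Let Assumption 4.1 hold, with rewards in an interval of length $(1-\gamma)H$. Suppose that $h_k\ge\delta$ on $N_k$ for some $\delta>0$. Then every choice of $\pi_k^\star$ and $\pi_{k+1}^\star$ satisfies*

$$
V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})
\ \le\ H\,\rho_{k+1}(N_k)
\ \le\ \frac H\delta\,\mathcal W_{d^\star}(\rho_k,\rho_{k+1}). \tag{3}
$$

*In particular, under the hypotheses of [1], inequality (1) holds with $m=1$. For this, (N) and (D) suffice. If $d^\star$ is a metric on $\mathcal C$, then (N) and (B) also suffice.*

The proof is in Appendix A. Substituting the length of a step into (3) recovers the corollary drawn in [1].

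**Corollary 4.1.1.** *In the setting of Theorem 4.1, suppose the stages lie on a constant-speed geodesic from $\mu$ to $\nu$ with parameter steps at most $\Delta\alpha$, so that $\mathcal W_{d^\star}(\rho_k,\rho_{k+1})\le\Delta\alpha\,\mathcal W_{d^\star}(\mu,\nu)$. Then*

$$
V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})\le\frac H\delta\,\Delta\alpha\,\mathcal W_{d^\star}(\mu,\nu).
$$

**Remark 4.1 (Strength).** The constant in the proof of [1] exceeds $2+C_1+D_{\max}$, so $m=1$ implies that explicit bound as well. That proof also takes $\pi_k^\star$ to be uniformly random on unvisited states. Theorem 4.1 allows any behavior there.

**Remark 4.2 (Scale).** We keep $H$ and $\delta$ free because (N) and (D) together are very restrictive. Under (N), equation (2) gives $\max d^\star\le1-\gamma+\gamma\max d^\star$, so $d^\star\le1$. If $0<p<1$, condition (D) gives each new start state two successors whose values of $h_k$ differ by $2$. Hence $N_k$ must be empty. The natural repairs are to widen the reward range or to replace the unit step in (D) by a smaller step $\delta$. Our proof makes no use of this conflict and covers both repairs, with $m=H/\delta$.

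## 5 Examples

Both examples have two actions $a,b$, deterministic transitions and $\mathcal C=\mathcal S$. In both, $\rho_k$ is the point mass at $s$, $\rho_{k+1}$ is the point mass at $t$, and every policy is optimal for $\rho_k$. The state sequences under $\pi^\star$ are deterministic, so (2) unrolls to

$$
d^\star(x,y)=\sum_{n\ge0}\gamma^n|r_n(x)-r_n(y)|,
$$

where $r_n(x)$ is the reward of $\pi^\star$ at time $n$ when started from $x$.

### 5.1 Can the Constant $H/\delta$ Be Improved?

Take three states $s,t,z$ and a number $L\ge0$. The states $s$ and $z$ are absorbing, with rewards $1$ and $0$. At $t$, action $a$ leads to $s$ with reward $0$, and action $b$ leads to $z$ with reward $-L$. The optimal reward sequences from $s,t,z$ are

$$
(1,1,1,\dots),\qquad(0,1,1,\dots),\qquad(0,0,0,\dots).
$$

Thus $\mathcal W_{d^\star}(\rho_k,\rho_{k+1})=d^\star(s,t)=1$, and we may take $\delta=1$ and $H=(1+L)/(1-\gamma)$.

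For $L=0$, the policy that plays $b$ has gap $\gamma H$. Letting $\gamma\to1$ shows that $H/\delta$ cannot be replaced by $cH/\delta$ for any universal $c<1$.

For $\gamma=1/2$, we have $d^\star(t,z)=1$ and $d^\star(s,z)=2$. Conditions (B), (D) and (C) then hold for every $L$, with $D_{\max}=2$, $p=1/2$ and $C_1=1$. The uniformly random policy has gap $(1+L)/2=H/4$. So once (N) is dropped, dependence on $H$ is unavoidable even under all the other conditions of [1].

### 5.2 Can the Separation Be Dropped?

Take four states, with transitions $s\to u\to s$ and $t\to v\to s$ under either action. The reward is $1-\gamma$ at $s$, and also for action $a$ at $t$. All other rewards are $0$. The optimal reward sequence is $(1-\gamma)(1,0,1,0,\dots)$ from $s$ and $t$, and $(1-\gamma)(0,1,0,1,\dots)$ from $u$ and $v$. Hence $d^\star$ vanishes within each of the pairs $\{s,t\}$ and $\{u,v\}$, and equals $1$ between them.

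Conditions (N) and (B) hold, with $D_{\max}=1$. Condition (C) holds because the entry point $s$ is at distance $0$ from $t$. Condition (D) holds except that $p=0$, since $h_k(t)=0$ and $h_k(v)=1$.

Here $\mathcal W_{d^\star}(\rho_k,\rho_{k+1})=0$, while the uniformly random policy has gap $(1-\gamma)/2$. Therefore (1) fails for every $m$.

## 6 Conclusion and Limitation

The transfer theorem of [1] follows by placing one quantity, the probability of a new start state, between the two sides of the inequality. This removes the bisimulation induction, the duality argument and the random walk, and it lowers the constant.

The proof also shows the limits of the guarantee. It uses nothing about $d^\star$ beyond nonnegativity and the separation of new starts from old ones, so the bound does not explain why bisimulation is a good choice of cost in practice. As in [1], the previous policy is assumed exactly optimal, and contexts that alter the rewards or the dynamics are not treated.

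## References

[1] P. Huang, M. Xu, J. Zhu, L. Shi, F. Fang and D. Zhao. Curriculum reinforcement learning using optimal transport via gradual domain adaptation. *NeurIPS*, 2022. arXiv:2210.10195.

[2] P. Klink, C. D'Eramo, J. Peters and J. Pajarinen. On the benefit of optimal transport for curriculum reinforcement learning. *IEEE TPAMI*, 2024. arXiv:2309.14091.

[3] Y. Zhu, C. A. Hepburn, M. Thorpe and G. Montana. Optimal transport meets reinforcement learning: a survey. arXiv:2610.01413, 2026.

[4] P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020. arXiv:1911.09291.

[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[6] Q. Li, Y. Zhai, Y. Ma and S. Levine. Understanding the complexity gains of single-task RL with a curriculum. *ICML*, 2023. arXiv:2212.12809.

[7] N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020. arXiv:2009.05990.

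[8] A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.

[9] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## A Proof of Theorem 4.1

### A.1 Preliminary: one policy is optimal from every start

A finite discounted MDP has a deterministic stationary policy that is optimal from every state simultaneously [9, Section 6.2]. We recall the reason. The Bellman map

$$
(Tf)(s)=\max_a\Big[R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)f(s')\Big]
$$

is a $\gamma$-contraction in the maximum norm, so it has a fixed point $f$. For this $f$, the bracket is at most $f(s)$ for every action, with equality for a maximizing action. Iterating gives $V^\pi\le f$ for every policy, with equality for a policy that always takes a maximizing action. Under Assumption 4.1 we therefore have, for every distribution $\rho$ on $\mathcal C$,

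$$
\max_\pi V^\pi(\rho)=\sum_c\rho(c)V^\star(c). \tag{4}
$$

### A.2 The proof

**Step 1: value is lost only at new start states.** Put $g=V^\star-V^{\pi_k^\star}$. All discounted returns lie in one interval of length $H$, so $0\le g\le H$. By (4) for $\rho_k$, we have $\sum_c\rho_k(c)g(c)=0$. Hence $g$ vanishes on $\operatorname{supp}(\rho_k)$. By (4) for $\rho_{k+1}$,

$$
V^{\pi_{k+1}^\star}(\rho_{k+1})-V^{\pi_k^\star}(\rho_{k+1})=\sum_c\rho_{k+1}(c)g(c)\le H\,\rho_{k+1}(N_k).
$$

**Step 2: every coupling pays for the new start states.** Let $(X,Y)$ be any coupling of $\rho_k$ and $\rho_{k+1}$. Almost surely $X\in\operatorname{supp}(\rho_k)$, and so

$$
d^\star(X,Y)\ge h_k(Y)\ge\delta\,\mathbf 1\{Y\in N_k\}.
$$

Taking expectations and minimizing over couplings gives $\mathcal W_{d^\star}(\rho_k,\rho_{k+1})\ge\delta\,\rho_{k+1}(N_k)$. Together with Step 1, this proves (3).

**Step 3: the constants under the hypotheses of [1].** Condition (N) gives $H=1$. Under (D), each $t\in N_k$ has a successor $t'$ with $h_k(t)=h_k(t')+1\ge1$, so we may take $\delta=1$. If instead $d^\star$ is a metric on $\mathcal C$ and (B) holds, distinct contexts are at distance at least $1$, and again we may take $\delta=1$. In either case, (3) gives (1) with $m=1$. $\blacksquare$
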